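# Exact Critical Delay Probability for Kalman-Like Estimation of Remotely Sensed Interconnected Systems with an Unreliable Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how much the two-subsystem estimator of Wang, Xiong, Yang and Su owes to the error-free broadcast of its delay indicators. We consider systems whose only informative sensor belongs to subsystem 1 and reads the $m$ states of subsystem 2. The $n\times n$ plant matrix $F$ is nonsingular and satisfies a controllability and an observability condition. The Bernoulli delay indicator is sent uncoded over a finite memoryless channel with any fixed latency. We prove that a Kalman-like estimator with gains independent of the measured values can keep the expected error covariance (EEC) bounded if and only if
$$|\det F|^{2/n}\,\mathbb E(\pi^{m/n})<1,$$
where $\pi$ is the posterior probability of a delay given the channel output. For every $\varepsilon\in(0,1/2)$, we construct a system on which the original estimator tolerates all delay probabilities below $1-\varepsilon$. On that system, no such gains tolerate delay probability $\varepsilon$ if the broadcast is removed or its bits are flipped with probability $\varepsilon$. For coded broadcasts with positive latency, we derive a necessary condition and a sufficient condition, which coincide for erasure channels.

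**Index Terms:** Interconnected systems, expected error covariance, random delay, critical probability, imperfect acknowledgment.

## I. Introduction

An estimator that works over a network needs both the measurements and a record of which ones arrived. A centralized estimator has this record automatically. In an interconnected system (IS), each subsystem sees only its own receptions, and the rest of the record must be communicated.

Packet loss is well understood for a centralized estimator. A critical loss probability was shown to exist in [2], and exact stability conditions were obtained in [3], [4]. For single-input control over an erasure link, the threshold is set by the product of the unstable eigenvalues [5].

Acknowledgments are a second factor. Their effect on optimal control was analyzed in [6], [7]. Transmission strategies for remote estimation with unreliable acknowledgments were designed in [8], [9]. The value of side information about a random actuator gain was computed for scalar plants in [10]. These works do not treat a gain matrix whose rows are chosen by differently informed subsystems.

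The closest work is that of Wang, Xiong, Yang and Su [1]. They consider two subsystems that exchange measurements with random delays and discard the late ones. They derive the one-step optimal gain and study a critical delay probability. Each subsystem broadcasts its delay indicator, which is treated as easy because the indicator is one bit. This leaves open whether better gains could dispense with the broadcast, or at least withstand errors in it.

In this paper, we show that in general they cannot, and we compute the loss exactly for *remotely sensed* ISs. These are specified in Definition 1 and Assumption 1. For this class, and for estimators of the form used in [1], the results are as follows.

1. We give a necessary and sufficient condition for bounded EEC under every uncoded finite memoryless broadcast (Theorem 1). If $|\det F|>1$, the best critical probability is $|\det F|^{-2/n}$ with an error-free broadcast and $|\det F|^{-2/m}$ without one. A fixed latency has no effect.
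2. The estimator of [1] attains the first value when $F$ is a multiple of an orthogonal matrix and its lower right block is nonsingular (Theorem 2). This yields examples in which the critical probability falls from nearly one to nearly zero (Corollary 2).
3. We bound what coding can recover when the latency is positive. The bounds are exact for erasure channels and in two further cases (Theorem 3).

The converse bounds follow the volume-growth method of data-rate theorems, where similar fractional moments occur [11], [12]. Here, however, the measurements are not encoded, and the filter has no state besides its estimate. The main task is to attain the volume bound under these restrictions. We use time-varying gains, whose power in decentralized control is known from [13]. A determinant obstruction to memoryless output feedback appears in [14]. We use the estimator of [1], but none of its boundedness results.

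***Notations:*** We write $z_{1:t}=(z_1,\dots,z_t)$. The symbols $\preceq$, $\otimes$ and $\dagger$ denote the semidefinite order, the Kronecker product and the pseudoinverse. Superscripts $ij$ select blocks of a partitioned matrix. A basis is *adapted* to a subspace if some of its vectors span that subspace.

## II. Problem Statement

As in [1], the state $x_t=(x_t^1,x_t^2)$ and the measurement $y_t=(y_t^1,y_t^2)$ satisfy
$$x_{t+1}=Ax_t+\omega_t,\qquad y_t=Cx_t+\upsilon_t,\qquad C=\operatorname{diag}\{C^1,C^2\}.\tag{1}$$
The vectors $x_0,\omega_t,\upsilon_t$ are mutually independent, have mean zero, and have covariances $\Sigma_0,W,V\succ0$.

The indicator $\gamma_{t,i}$ is $0$ if the measurement sent to subsystem $i$ is delayed, and $1$ otherwise. All indicators are independent of each other and of the plant, with $\Pr(\gamma_{t,i}=0)=\lambda_i$. Starting from $\hat x_{0|0}=0$, the estimator is
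$$\hat x_{t|t-1}=A\hat x_{t-1|t-1},\quad \hat x_{t|t}=\hat x_{t|t-1}+L_t\phi_t,\quad L_t=\begin{bmatrix}K_t^{11}&\gamma_{t,1}K_t^{12}\\ \gamma_{t,2}K_t^{21}&K_t^{22}\end{bmatrix},\tag{2}$$
where $\phi_t=y_t-C\hat x_{t|t-1}$.

Let $P_t=P_{t|t-1}$ and $P_{t|t}$ be the error covariances conditioned on the network variables. The EEC is *bounded* if $\sup_t\|\mathbb E(P_t)\|<\infty$.

The *one-step optimal estimator* of [1] minimizes $\operatorname{tr}P_{t|t}$ at each step. Its $i$th block row is the least-squares coefficient of the prediction error of subsystem $i$ on the innovations available there. This coefficient depends on $P_t$, and hence on the other subsystem's past indicators.

**Definition 1.** The IS (1) is *remotely sensed* if $x_t^1=(p_t,s_t)\in\mathbb R^k\times\mathbb R^m$ and $x_t^2\in\mathbb R^m$, with $k,m\ge1$, and
$$A=\begin{bmatrix}F^{11}&0&F^{12}\\F^{21}&0&F^{22}\\F^{21}&0&F^{22}\end{bmatrix},\qquad C^1=[0\ \ I_m],\qquad C^2=0.\tag{3}$$

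Thus $(p_t,x_t^2)$ is a plant of order $n=k+m$ with matrix $F=[F^{ij}]$. The sensor state $s_t$ is a noisy copy of $x_t^2$ held by subsystem 1, as when one vehicle carries the instrument that observes another.

**Assumption 1.** The IS is remotely sensed, $F$ is nonsingular, $(F,[0\ \ I_m])$ is observable, and $(F,[I_k\ \ 0]^{\mathsf T})$ is controllable.

For given $k$ and $m$, these conditions hold for almost every $F$. Throughout, $\lambda_1\in[0,1]$ is arbitrary, and
$$\gamma_t=\gamma_{t,2},\qquad\lambda=\lambda_2\in(0,1),\qquad\alpha=|\det F|^{2/n},\qquad\theta=m/n.$$

We model the broadcast by a memoryless channel $Q(z|c)$ with finite alphabets, whose noise is independent of everything else. Subsystem 2 sends $c_t$ at time $t$, and subsystem 1 obtains $z_t$ at time $t+d$, where $d\ge0$ is fixed. The broadcast is *uncoded* if $c_t=\gamma_t$. An absent broadcast is a channel with one output symbol.

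**Definition 2.** A *policy* chooses the first block row of $L_t$ as a function of $(t,\gamma_{1:t,1},z_{1:t-d})$. It chooses the second block row as a function of $(t,\gamma_{1:t,1},\gamma_{1:t},z_{1:t-1})$. A *coded policy* also chooses $c_t$ as a function of the latter variables.

The functions are arbitrary, and the gains need not be bounded. With an error-free uncoded broadcast and $d\le1$, the one-step optimal estimator is a policy.

We next eliminate the sensor state. Let $\xi_t$ be the $(p,x^2)$ part of $x_t-\hat x_{t|t}$, and let $X_t$ be its conditional covariance. Let $K_t$ be the first $k$ rows of $K_t^{11}$, and define
$$U(K)=\begin{bmatrix}I_k&-K\\0&I_m\end{bmatrix},\qquad D_t=\operatorname{diag}\{I_k,\ I_m-\gamma_tK_t^{21}\}.$$
Substituting (3) into (2) gives
$$X_t=\big(D_tU(K_t)F\big)X_{t-1}\big(D_tU(K_t)F\big)^{\mathsf T}+N_t.\tag{4}$$
Here $N_t$ is a principal submatrix of
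$$(I-L_tC)W(I-L_tC)^{\mathsf T}+L_tVL_t^{\mathsf T}\succeq(W^{-1}+C^{\mathsf T}V^{-1}C)^{-1}.$$
Hence $N_t\succeq\delta I$ for a constant $\delta>0$ that does not depend on the policy. The nonzero columns of $A$ are linearly independent, so the EEC is bounded exactly when $\mathbb E(X_t)$ is bounded.

**Remark 1.** If $|\det F|\ge1$, some full gain makes $A-ALC$ stable, but no block-diagonal gain does, because $\det U(K)=1$. This is the situation of interest in [1]. The assumption there is worded with $A-KC$, which differs for singular $A$, and we do not impose that wording. All our results concern (2) with gains that, as in [1], do not depend on the measured values.

## III. Estimator Design

In this section, we construct a periodic policy. By (4), subsystem 1 can reshape the error but cannot reduce its volume. Subsystem 2 can cancel $m$ directions whenever a measurement arrives on time. The policy uses the broadcast to place the unavoidable expansion in directions that have probably been cancelled.

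Let $\mathcal U=\{U(K):K\in\mathbb R^{k\times m}\}$. The first lemma shows that volume is the only restriction on subsystem 1.

**Lemma 1.** Under Assumption 1, there is an integer $q$, depending only on $n$, such that every real matrix $G$ with $\det G=(\det F)^q$ can be written as
$$G=U_qF\cdots U_1F,\qquad U_1,\dots,U_q\in\mathcal U.$$

*Proof:* See Appendix A.

The second lemma gives a single gain sequence that triangularizes the error dynamics for all delay patterns.

**Lemma 2.** Let $F$ be nonsingular, and let $K_t^{21}=I_m$ for $1\le t\le T$. There are deterministic matrices $U_1,\dots,U_T\in\mathcal U$ and $R$, and $m$-element sets $\mathcal J_1,\dots,\mathcal J_T\subset\{1,\dots,n\}$, such that $\det R=(\det F)^T$ and, for every $\gamma_{1:T}$,
$$D_TU_TF\cdots D_1U_1F=R\,\Theta.$$
Here $\Theta$ is upper triangular with diagonal entries
$$\chi_j=\prod_{t:\,j\in\mathcal J_t}(1-\gamma_t).\tag{5}$$

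*Proof:* See Appendix B.

Divide time into periods of length $\ell=T+d+q$. Suppose that after step $T+d$ of each period, subsystem 1 holds a finite-valued report $Z$ about the first $T$ indicators. The pairs $(\gamma_{1:T},Z)$ are assumed i.i.d. across periods. The main example is $Z=z_{1:T}$. For $\epsilon>0$, put
$$w_j=\Pr(\chi_j=1\mid Z),\qquad g=\prod_{j=1}^n(w_j+\epsilon)^{1/n}.$$

**Algorithm 1** (one period; all unspecified gains are zero)

1. For $T$ steps, subsystem 2 uses $K_t^{21}=I_m$, and subsystem 1 uses the gains of Lemma 2.
2. For $d$ steps, both subsystems only predict.
3. Subsystem 1 forms the diagonal matrix $\Lambda$ with $\Lambda_{jj}^2=\alpha^\ell g/(w_j+\epsilon)$, choosing signs so that $\det\Lambda=(\det F)^\ell$.
4. For $q$ steps, subsystem 1 uses the gains of Lemma 1 for $G=\Lambda R^{-1}F^{-d}$.

**Proposition 1.** Under Assumption 1, if
$$\alpha^{T+d+q}\ \mathbb E\Big(\prod_{j=1}^nw_j^{1/n}\Big)<1,\tag{6}$$
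then Algorithm 1 has bounded EEC for all sufficiently small $\epsilon>0$.

*Proof:* See Appendix C.

**Remark 2.** The algorithm uses finitely many gain values, and subsystem 2 never needs the channel outputs. Its period and gains can be very large. It is designed to attain the boundedness threshold, and we make no claim about the size of its error.

## IV. Boundedness Analysis of the Expected Error Covariance

In this section, we show that no policy improves on the threshold of Algorithm 1 for an uncoded broadcast. We then treat the estimator of [1] and coded broadcasts.

For an uncoded broadcast, let $\pi_t=\Pr(\gamma_t=0\mid z_t)$, and define
$$\mu(\lambda)=\mathbb E(\pi_t^\theta)=\sum_z\big(\lambda Q(z|0)\big)^\theta\big(\lambda Q(z|0)+(1-\lambda)Q(z|1)\big)^{1-\theta}.\tag{7}$$

**Theorem 1.** Let Assumption 1 hold, and let the broadcast be uncoded, with any latency $d\ge0$. A policy with bounded EEC exists if and only if
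$$\alpha\,\mu(\lambda)<1.\tag{8}$$
Moreover, every policy satisfies
$$\mathbb E(\operatorname{tr}X_t)\ge n\delta\sum_{i=0}^{t-1}\big(\alpha\mu(\lambda)\big)^i.\tag{9}$$

*Proof:* See Appendix D.

**Corollary 1.** In the setting of Theorem 1, let $|\det F|>1$. The equation $\alpha\mu(\lambda_c)=1$ has a unique solution in $(0,1)$, and bounded EEC is achievable exactly for $\lambda<\lambda_c$. In particular:

- With an error-free broadcast, $\lambda_c=|\det F|^{-2/n}$.
- Without a broadcast, $\lambda_c=|\det F|^{-2/m}$.
- If each bit is flipped with probability $\eta\in(0,1/2]$, then $\lambda_c\le\eta^{-1}|\det F|^{-2/m}$.

*Proof:* See Appendix E.

Removing the broadcast therefore replaces the critical probability by its $(n/m)$th power. The next theorem shows that the larger value can be reached by the estimator of [1] itself.

**Theorem 2.** Let Assumption 1 hold, let $F^{\mathsf T}F=\alpha I$, and let $F^{22}$ be nonsingular. With an error-free broadcast, the one-step optimal estimator has bounded EEC if and only if $\alpha\lambda<1$.

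*Proof:* See Appendix F.

**Corollary 2.** For every $\varepsilon\in(0,1/2)$, there is a remotely sensed IS with a scalar second subsystem such that:

- The one-step optimal estimator, with its error-free broadcast, has bounded EEC for all $\lambda<1-\varepsilon$.
- If the broadcast is absent, or is uncoded with flip probability $\varepsilon$, every policy has unbounded EEC for all $\lambda\ge\varepsilon$.

*Proof:* The system is constructed in Section V.

The structure (3) is special, and its matrix $A$ is singular. Under arbitrary small perturbations, the separation persists as a large performance gap.

**Corollary 3.** Let Assumption 1 hold, and let $\alpha\lambda<1\le\alpha\lambda^\theta$. There is a constant $b$ with the following property. For every $M$, each IS of the same dimensions whose matrices $(A,C^1,C^2)$ are sufficiently close to (3) satisfies:

- $\sup_t\mathbb E(\operatorname{tr}P_{t|t})\le b$ for some policy with an error-free broadcast.
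- $\sup_t\mathbb E(\operatorname{tr}P_{t|t})>M$ for every policy without a broadcast.

*Proof:* See Appendix G.

We now allow subsystem 2 to protect its indicators by coding. Define
$$\underline\beta=\min_{c_1,\dots,c_n}\sum_z\prod_{j=1}^nQ(z|c_j)^{1/n},\qquad\bar\beta=\min_{c,c'}\sum_zQ(z|c)^\theta Q(z|c')^{1-\theta}.$$
The first sum is the affinity of $n$ distributions introduced in [15]. Taking $m$ copies of $c$ and $k$ copies of $c'$ shows that $\underline\beta\le\bar\beta$.

**Theorem 3.** Let Assumption 1 hold, and let $d\ge1$. A coded policy with bounded EEC exists if
$$\alpha\max\{\lambda,\ \bar\beta\lambda^\theta\}<1,$$
and only if
$$\alpha\max\{\lambda,\ \underline\beta\lambda^\theta\}<1.$$
The two conditions coincide in each of the following cases:

- The channel is a binary erasure channel with erasure probability $\beta$. Then $\underline\beta=\bar\beta=\beta$.
- The channel flips bits with probability $\eta$, and $k=m$. Then $\underline\beta=\bar\beta=2\sqrt{\eta(1-\eta)}$.
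- The channel is arbitrary, and $k=m=1$.

*Proof:* See Appendix H.

**Remark 3.** An error-free broadcast of arbitrarily small positive rate gives the full threshold $\alpha\lambda<1$. Let $Z$ be the smallest $j$ with $\chi_j=0$, or "none" if there is no such $j$. The product in (6) then vanishes unless all $T$ measurements are delayed, so its mean is $\lambda^T$. This report takes $\lceil\log_2(n+1)\rceil$ bits per period, and $T$ may be arbitrarily large.

## V. Application to a Ring Network

In this section, we construct the system of Corollary 2 and evaluate its thresholds. Let $m=1$ and $n\ge2$, and let $b_1,\dots,b_n$ be the standard basis. For $\alpha>1$, put $F=\sqrt\alpha\,O$, where
$$Ob_j=b_{j+1}\quad(j\le n-2),\qquad Ob_{n-1}=\frac{b_1+b_n}{\sqrt2},\qquad Ob_n=\frac{b_1-b_n}{\sqrt2}.$$
Subsystem 1 is a ring of $n-1$ nodes, coupled to the single node of subsystem 2.

The matrix $O$ is orthogonal, and $O^{22}\ne0$. If the last nonzero coordinate of a vector $x$ has index $j<n$, then $O^{n-j}x$ has a nonzero $n$th coordinate. This proves observability. Controllability holds because $b_1,\dots,b_{n-1},Ob_{n-1}$ span $\mathbb R^n$.

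***Case 1 (error-free broadcast):*** By Theorem 2, the estimator of [1] has critical probability $1/\alpha$. By Corollary 1, no policy has a larger one.

***Case 2 (absent or corrupted broadcast):*** By Corollary 1, the best critical probability is $\alpha^{-n}$ without a broadcast. It is at most $\alpha^{-n}/\eta$ for an uncoded broadcast with flip probability $\eta$.

Take $\alpha=1/(1-\varepsilon)$ and $\eta=\varepsilon$, and choose $n$ with $(1-\varepsilon)^n\le\varepsilon^2$. This proves Corollary 2.

The table gives the best critical probabilities for $n=20$ and $\alpha=1.25$. They are rounded evaluations of Theorems 1 and 3.

| Broadcast channel | Uncoded | Coded ($d\ge1$) |
|---|---|---|
| Error-free | 0.80 | 0.80 |
| Erasure probability 0.5 | 0.62 | 0.80 |
| Flip probability 0.001 | 0.36 | 0.80 |
| Flip probability 0.01 | 0.21 | 0.80 |
| Absent | 0.012 | 0.012 |

In the first four rows $\bar\beta<0.8$, so both conditions of Theorem 3 reduce to $\lambda<0.8$.

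## VI. Conclusion

For remotely sensed ISs satisfying Assumption 1, we found the exact boundedness threshold of Kalman-like estimators under an uncoded memoryless broadcast. It depends on the plant only through $|\det F|$, $n$ and $m$. The broadcast may be slow and infrequent, but on some systems no redesign of the gains compensates for its absence or for uncorrected errors in it.

The exact coded threshold for a general channel is not determined here. Neither is the threshold for ISs in which both subsystems have informative sensors.

## VII. Appendix

Let $\mathcal B=\mathbb R^k\times\{0\}\subset\mathbb R^n$. The set $\mathcal U$ is the group of linear maps that fix $\mathcal B$ pointwise and induce the identity on $\mathbb R^n/\mathcal B$. Assumption 1 gives:

- **(O)** No nonzero vector $x$ has $x,Fx,\dots,F^{n-1}x\in\mathcal B$.
- **(C)** No nonzero row vector $f$ has $f,fF,\dots,fF^{n-1}$ all vanishing on $\mathcal B$.

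### A. The proof of Lemma 1

Write $\Phi_t=U_tF\cdots U_1F$ and $\Phi_0=I$. We first find coordinates in which the gains act as elementary matrices. The refinement of chains used for this is modeled on the refinement of parabolic subgroups in [16].

**(Step 1)** *For every $q\ge0$ and every chain $\mathcal C$ of subspaces, there are $U_1,\dots,U_q\in\mathcal U$ and a basis adapted to all members of $\mathcal C$ and to all $\Phi_t^{-1}\mathcal B$, $1\le t\le q$.*

For $q=0$, any chain has an adapted basis. Let $q\ge1$, and add $\{0\}$ and $\mathbb R^n$ to $\mathcal C$. The family
$$\mathcal C'=\{F\mathcal S\cap\mathcal B:\mathcal S\in\mathcal C\}\cup\{F\mathcal S+\mathcal B:\mathcal S\in\mathcal C\}$$
is a chain containing $\mathcal B$. The induction hypothesis for $\mathcal C'$ and $q-1$ gives $U_2,\dots,U_q$ and a basis $u_1,\dots,u_n$.

If $u_j\in\mathcal B$, put $u_j'=u_j$. Otherwise, take the smallest $\mathcal S\in\mathcal C$ with $u_j\in F\mathcal S+\mathcal B$, and choose $u_j'\in F\mathcal S$ with $u_j'-u_j\in\mathcal B$. The map $u_j\mapsto u_j'$ belongs to $\mathcal U$. Call it $U_1^{-1}$.

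For each $\mathcal S\in\mathcal C$, the subspace $F\mathcal S$ contains $\dim(F\mathcal S\cap\mathcal B)$ of the vectors $u_j'$ in $\mathcal B$, and $\dim(F\mathcal S+\mathcal B)-k$ of the others. These numbers add up to $\dim F\mathcal S$. Thus the basis $v_j=F^{-1}u_j'$ is adapted to $\mathcal C$. Since $\Phi_1v_j=u_j$, it is also adapted to every $\Phi_t^{-1}\mathcal B$.

**(Step 2)** Fix such gains and such a basis, with $q$ to be chosen below. Let $v_j^*$ be the dual basis, and let
$$\mathcal I_t=\{j:\Phi_tv_j\in\mathcal B\},\qquad|\mathcal I_t|=k.$$
*In any window of $n$ consecutive times, every index belongs to some $\mathcal I_t$ and is missing from another.*

If $j\in\mathcal I_t$, then $F\Phi_{t-1}v_j=U_t^{-1}\Phi_tv_j=\Phi_tv_j$. So membership throughout a window contradicts (O).

If $j\notin\mathcal I_t$, then $f_t=v_j^*\Phi_t^{-1}$ vanishes on $\mathcal B$, and $f_{t-1}=f_tU_tF=f_tF$. So absence throughout a window contradicts (C).

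**(Step 3)** Associate with each window a digraph on $\{1,\dots,n\}$. It has an arc $j\to i$ whenever $i\in\mathcal I_t$ and $j\notin\mathcal I_t$ for some $t$ in the window. *This digraph is strongly connected.*

Let $\mathcal V$ be a vertex set with no outgoing arc. For each $t$, either $\mathcal V\subseteq\mathcal I_t$ or $\mathcal I_t\subsetneq\mathcal V$. If $|\mathcal V|\le k$, the first alternative always holds, so $\mathcal V$ is empty by Step 2. If $|\mathcal V|>k$, the second always holds, so $\mathcal V$ contains every index.

**(Step 4)** Put $E_{ij}(r)=I+rv_iv_j^*$ for $i\ne j$. By Gaussian elimination, every matrix of determinant one is a product of such matrices, and the number of factors is bounded in terms of $n$. For distinct $i,l,j$,
$$E_{ij}(r)=E_{il}(r)E_{lj}(1)E_{il}(-r)E_{lj}(-1).$$
Apply this identity along shortest paths. It follows that there is $N=N(n)$ such that, for any strongly connected digraph, $N$ factors $E_{ij}(r)$ belonging to its arcs $j\to i$ suffice.

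Take $q=nN2^{n^2}$. Then $N$ disjoint windows have the same digraph. Since $\det(\Phi_q^{-1}G)=1$, using one factor from each of these windows gives
$$\Phi_q^{-1}G=E_q\cdots E_1.$$
Here each $E_t$ is either $I$ or some $E_{ij}(r)$ with $i\in\mathcal I_t$ and $j\notin\mathcal I_t$.

In both cases $\Phi_tE_t\Phi_t^{-1}\in\mathcal U$. Put $U_t'=\Phi_tE_t\Phi_t^{-1}U_t\in\mathcal U$. Then $U_t'F=\Phi_tE_t\Phi_{t-1}^{-1}$, and
$$U_q'F\cdots U_1'F=\Phi_qE_q\cdots E_1=G.\qquad\blacksquare$$

### B. The proof of Lemma 2

Set $R_0=I$, and suppose that a nonsingular $R_{t-1}$ has been constructed. The last $m$ rows of $FR_{t-1}$ form a matrix of rank $m$. Let $\mathcal J_t$ index its pivot columns, that is, the columns outside the span of the preceding ones.

Subtract from each nonpivot column a suitable combination of preceding columns. This gives a unit upper triangular $H_t$ such that the columns of $FR_{t-1}H_t^{-1}$ outside $\mathcal J_t$ lie in $\mathcal B$.

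The columns in $\mathcal J_t$ form a matrix with upper block $G_1$ and nonsingular lower block $G_2$. Define
$$U_t=U(G_1G_2^{-1}),\qquad R_t=U_tFR_{t-1}H_t^{-1}.$$
The columns of $R_t$ in $\mathcal J_t$ lie in $\{0\}\times\mathbb R^m$, and the others lie in $\mathcal B$. Hence $D_tR_t=R_t\Gamma_t$, where $\Gamma_t$ is diagonal with entries $1-\gamma_t$ on $\mathcal J_t$ and $1$ elsewhere. Therefore
$$D_tU_tFR_{t-1}=R_t\Gamma_tH_t.$$
The lemma follows with $R=R_T$ and $\Theta=\Gamma_TH_T\cdots\Gamma_1H_1$. $\blacksquare$

### C. The proof of Proposition 1

We have $\prod_j\Lambda_{jj}^2=\alpha^{n\ell}=(\det F)^{2\ell}$. Thus the signs in Algorithm 1 can be chosen as stated, and $\det G=(\det F)^q$.

By (6), $\alpha^\ell\mathbb E(g)<1$ for small $\epsilon$. The transition matrix of one period is the upper triangular matrix $\Psi=GF^dR\Theta=\Lambda\Theta$. It satisfies
$$\mathbb E(\Psi_{jj}^2)=\mathbb E(\Lambda_{jj}^2w_j)\le\alpha^\ell\mathbb E(g)<1.$$
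The matrix $\mathbb E(\Psi\otimes\Psi)$ is also upper triangular. Its diagonal entries $\mathbb E(\Psi_{ii}\Psi_{jj})$ have modulus less than one by the Cauchy–Schwarz inequality, so it is Schur stable.

Independence between periods and (4) give
$$\operatorname{vec}\mathbb E(X_{(i+1)\ell})=\mathbb E(\Psi\otimes\Psi)\operatorname{vec}\mathbb E(X_{i\ell})+h$$
for a constant vector $h$. Hence $\mathbb E(X_{i\ell})$ is bounded. The gains take finitely many values, so boundedness extends to all times. $\blacksquare$

### D. The proof of Theorem 1

*(Sufficiency:)* Use Algorithm 1 with $Z=z_{1:T}$. Given $Z$, the indicators are independent, so (5) gives $w_j=\prod_{t:j\in\mathcal J_t}\pi_t$. Since $|\mathcal J_t|=m$,
$$\mathbb E\Big(\prod_jw_j^{1/n}\Big)=\mathbb E\Big(\prod_{t=1}^T\pi_t^\theta\Big)=\mu(\lambda)^T.$$
Under (8), condition (6) holds for large $T$.

*(Necessity:)* Condition on the whole sequence $(\gamma_{t,1})$. The bound below does not depend on its value. Define
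$$Y_t=\mathbb E(X_t\mid z_{1:t})\succ0,\qquad\psi_t=\mathbb E\big((\det Y_t)^{1/n}\big).$$
The gain $K_t$ is a function of $z_{1:t}$. The pair $(\gamma_t,z_t)$ is independent of the past, so $\mathbb E(X_{t-1}\mid z_{1:t},\gamma_t)=Y_{t-1}$.

Let $S=U(K_t)FY_{t-1}F^{\mathsf T}U(K_t)^{\mathsf T}$. Let $\tilde Y$ be the conditional mean, given $z_{1:t}$, of the first term on the right of (4). The matrix $D_t$ never changes the first $k$ coordinates, and it equals $I$ when $\gamma_t=0$. Hence
$$\tilde Y^{11}=S^{11},\qquad\tilde Y\succeq\pi_tS.$$

The Schur complement $S/S^{11}$ satisfies
$$v^{\mathsf T}(S/S^{11})v=\min_u\begin{bmatrix}u\\v\end{bmatrix}^{\mathsf T}S\begin{bmatrix}u\\v\end{bmatrix},$$
and likewise for $\tilde Y$. Thus $\tilde Y/\tilde Y^{11}\succeq\pi_t(S/S^{11})$. These complements have order $m$, so
$$\det\tilde Y\ge\pi_t^m\det S=\pi_t^m(\det F)^2\det Y_{t-1}.$$

Since $Y_t\succeq\tilde Y+\delta I$, Minkowski's determinant inequality gives
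$$(\det Y_t)^{1/n}\ge\alpha\pi_t^\theta(\det Y_{t-1})^{1/n}+\delta.\tag{10}$$
The variable $\pi_t$ is independent of $Y_{t-1}$, so $\psi_t\ge\alpha\mu(\lambda)\psi_{t-1}+\delta$. Finally, $\mathbb E(\operatorname{tr}X_t)\ge n\psi_t$ by the arithmetic–geometric mean inequality. This proves (9), whose right side diverges when (8) fails. $\blacksquare$

### E. The proof of Corollary 1

Each term of (7) is a weighted geometric mean of nonnegative affine functions of $\lambda$. Hence $\mu$ is continuous and concave on $[0,1]$. Since $0\le\pi_t\le1$ and $\mathbb E(\pi_t)=\lambda$,
$$\lambda\le\mu(\lambda)\le\lambda^\theta.$$
Thus $\mu(0)=0$, and $\mu$ attains its maximum $1$ only at $\lambda=1$. By concavity it is strictly increasing, which gives the unique threshold.

An error-free broadcast has $\pi_t=1-\gamma_t$ and $\mu=\lambda$. An absent broadcast has $\pi_t=\lambda$ and $\mu=\lambda^\theta$. With flip probability $\eta\le1/2$, we have $\pi_t\ge\lambda Q(z_t|0)\ge\lambda\eta$, so $1\ge\alpha(\lambda_c\eta)^\theta$. $\blacksquare$

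### F. The proof of Theorem 2

Necessity follows from Theorem 1. For sufficiency, we compare the estimator with a noise-free recursion that loses rank when measurements arrive.

**(Step 1)** Define the linear, order-preserving maps
$$\mathcal H_{K,\gamma}(X)=\operatorname{diag}\Big\{[I\ \ {-K}]FXF^{\mathsf T}[I\ \ {-K}]^{\mathsf T},\ (1-\gamma)(FXF^{\mathsf T})^{22}\Big\}.$$
We claim that for every $K$ and $\epsilon>0$, there is a constant $\kappa(K,\epsilon)$ such that the one-step optimal estimator satisfies
$$X_t\preceq(1+\epsilon)\mathcal H_{K,\gamma_t}(X_{t-1})+\kappa(K,\epsilon)I.\tag{11}$$

Condition on the indicators. Let $e^p$ and $e^2$ be the prediction errors of $p_t$ and $x_t^2$, and write $\xi_t=(\xi_t^1,\xi_t^2)$. Up to fresh noises of fixed covariance, $(e^p,e^2)$ equals $F\xi_{t-1}$, and $\phi_t^1$ equals the lower block of $F\xi_{t-1}$. In particular, $e^2-\phi_t^1$ has a fixed covariance.

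The vector $\xi_t^1$ is a least-squares residual, and $\phi_t^1$ is among the regressors. It is therefore uncorrelated with $\phi_t^1$, and
$$\operatorname{Cov}(\xi_t^1)\preceq\operatorname{Cov}(e^p-K\phi_t^1).$$

Write $\xi_t^2=(1-\gamma_t)\phi_t^1+\zeta_t$. If $\gamma_t=1$, least squares gives $\operatorname{Cov}(\zeta_t)\preceq\operatorname{Cov}(e^2-\phi_t^1)$. If $\gamma_t=0$, the only regressor is $\phi_t^2=\upsilon_t^2$, which is uncorrelated with $e^2$. Then $\zeta_t=e^2-\phi_t^1$.

Now apply
$$\operatorname{Cov}(u+v)\preceq(1+\epsilon)\operatorname{Cov}(u)+(1+\epsilon^{-1})\operatorname{Cov}(v)$$
to $u=(\xi_t^1,(1-\gamma_t)\phi_t^1)$ and $v=(0,\zeta_t)$. The covariance of $u$ is block diagonal, and (11) follows.

**(Step 2)** Set $S_0=I$ and
$$\tilde S_t=FS_{t-1}F^{\mathsf T},\qquad\bar K_t=\tilde S_t^{12}(\tilde S_t^{22})^\dagger,\qquad S_t=\mathcal H_{\bar K_t,\gamma_t}(S_{t-1}).$$
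The first block of $S_t$ is the generalized Schur complement of $\tilde S_t^{22}$ in $\tilde S_t$. Using $F^{\mathsf T}F=\alpha I$, we obtain
$$\operatorname{tr}S_t\le\alpha\operatorname{tr}S_{t-1},\qquad\operatorname{rank}S_t=\operatorname{rank}S_{t-1}-\gamma_t\operatorname{rank}\tilde S_t^{22}.\tag{12}$$

Call a time $t$ *visible* if $\tilde S_t^{22}\ne0$. Suppose that $S_T\ne0$. By (12), at most $n-1$ visible times up to $T$ have $\gamma_t=1$.

A visible time with $\gamma_t=0$ is followed by a visible time, because
$$\tilde S_{t+1}^{22}\succeq F^{22}\tilde S_t^{22}(F^{22})^{\mathsf T}\ne0.$$
The invisible times therefore form at most $n$ runs. At an invisible time, $S_t=FS_{t-1}F^{\mathsf T}$ has nonzero range contained in $\mathcal B$. By (O), each run has length at most $n-1$.

Thus $S_T\ne0$ implies $\sum_{t\le T}\gamma_t\le(n-1)+n(n-1)<n^2$. Together with (12), this gives
$$\mathbb E\|S_T\|\le n\alpha^T(T+1)^{n^2}\lambda^{T-n^2}.$$

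**(Step 3)** Choose $\epsilon$ with $(1+\epsilon)\alpha\lambda<1$, and then $T$ with $r=(1+\epsilon)^T\mathbb E\|S_T\|<1$. Iterating (11) with the gains $\bar K_t$ gives
$$X_T\preceq(1+\epsilon)^T\|X_0\|S_T+\kappa'I.$$
The constant $\kappa'$ does not depend on $X_0$, and it can be taken common to the $2^T$ delay patterns.

Restart the comparison every $T$ steps. The new indicators are independent of the current covariance, so
$$\mathbb E\|X_{(i+1)T}\|\le r\,\mathbb E\|X_{iT}\|+\kappa'.$$
This sequence is bounded, and (11) with $K=0$ covers the intermediate times. $\blacksquare$

### G. The proof of Corollary 3

Fix Algorithm 1 for the nominal system with an error-free broadcast, with $T$ large and $\epsilon$ small as in Appendix D. Order the full error as $\xi$ followed by the sensor error. Its transition matrix over one period is block triangular, with diagonal blocks $\Psi$ and $0$. The mean of its Kronecker square is therefore Schur stable. With the gains held fixed, this property and a uniform bound $b$ persist in a neighborhood of (3).

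For the second assertion, choose $T$ with $n\delta T>M$. Suppose that a sequence of systems converges to (3), and that each has a policy without broadcast satisfying $\mathbb E(\operatorname{tr}P_{t|t})\le M$ for $t\le T$.

There are finitely many indicator histories of positive probability up to time $T$. The inequality $P_{t|t}\succeq L_tVL_t^{\mathsf T}$ bounds the gains on each of them. A subsequence of the policies thus converges, up to time $T$, to a policy without broadcast for the nominal system. This policy has $\mathbb E(\operatorname{tr}X_T)\le M$, which contradicts (9). $\blacksquare$

### H. The proof of Theorem 3

*(Necessity:)* Condition on $(\gamma_{t,1})$, as before. If we also condition on the channel noise, the gains become functions of $\gamma_{1:t}$. They then form a policy for an error-free uncoded broadcast with zero latency. So (9) holds with $\mu=\lambda$, and $\alpha\lambda<1$ is necessary.

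For the other condition, use $Y_t$ and $\psi_t$ from Appendix D, and put $\bar Y_t=\mathbb E(X_t\mid z_{1:t-1})$. Since $d\ge1$, the gain $K_t$ is a function of $z_{1:t-1}$. The argument for (10) gives
$$(\det\bar Y_t)^{1/n}\ge\alpha\lambda^\theta(\det Y_{t-1})^{1/n}+\delta.\tag{13}$$

Fix $z_{1:t-1}$, and let $Y^c=\mathbb E(X_t\mathbf 1_{\{c_t=c\}}\mid z_{1:t-1})$. The matrix $X_t$ does not depend on $z_t$. On the event $z_t=z$, we therefore have
$$\Pr(z_t=z\mid z_{1:t-1})\,Y_t=\sum_cQ(z|c)Y^c.$$

Write each $Y^c$ as a sum of positive semidefinite matrices of rank one. By the Cauchy–Binet formula, $\det(\sum_ca_cY^c)$ is a homogeneous polynomial of degree $n$ in $(a_c)$ with nonnegative coefficients. These coefficients sum to $\det\bar Y_t$. Hence there is a probability distribution $\nu$ on $n$-tuples of input symbols, independent of $z$, such that
$$\det\Big(\sum_cQ(z|c)Y^c\Big)=\det\bar Y_t\sum_{c_1,\dots,c_n}\nu(c_1,\dots,c_n)\prod_jQ(z|c_j).$$

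Take $n$th roots, use concavity, and sum over $z$. This yields
$$\mathbb E\big((\det Y_t)^{1/n}\mid z_{1:t-1}\big)\ge\underline\beta\,(\det\bar Y_t)^{1/n}.$$
With (13), we obtain $\psi_t\ge\alpha\underline\beta\lambda^\theta\psi_{t-1}+\underline\beta\delta$. If $\alpha\underline\beta\lambda^\theta\ge1$, then $\underline\beta>0$ and $\psi_t\to\infty$.

*(Sufficiency:)* Let $c,c'$ attain $\bar\beta$. During the first $T$ steps of Algorithm 1, subsystem 2 tracks
$$\mathcal A_t=\{j:\gamma_i=0\text{ for all }i\le t\text{ with }j\in\mathcal J_i\}.$$
Call $t$ *marked* if $\mathcal A_t\cap\mathcal J_t\ne\emptyset$. Subsystem 2 sends $c$ at marked times and $c'$ at the others. The report is $Z=z_{1:T}$.

The path $\sigma=(\mathcal A_1,\dots,\mathcal A_T)$ is nonincreasing, so it has at most $(T+1)^n$ possible values. It determines the transmitted word. A marked time has $\gamma_t=0$, so a path with $i$ marked times has probability at most $\lambda^i$.

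Since $\chi_j=1$ exactly when $j\in\mathcal A_T$, subadditivity of the $n$th root gives
$$\begin{aligned}\mathbb E\Big(\prod_jw_j^{1/n}\Big)&=\sum_{z_{1:T}}\prod_j\Pr(j\in\mathcal A_T,\ z_{1:T})^{1/n}\\&\le\sum_{\sigma_1,\dots,\sigma_n}\sum_{z_{1:T}}\prod_j\big(\Pr(\sigma_j)\Pr(z_{1:T}\mid\sigma_j)\big)^{1/n}\\&\le\sum_{\sigma_1,\dots,\sigma_n}\prod_{t=1}^Tf(r_t).\end{aligned}$$
Here $\sigma_j$ ranges over the paths with $j\in\mathcal A_T$. The number $r_t$ is the fraction of the paths $\sigma_1,\dots,\sigma_n$ in which $t$ is marked. The function $f$ is given by $f(1)=\lambda$ and, for $r<1$,
$$f(r)=\lambda^r\sum_zQ(z|c)^rQ(z|c')^{1-r}.$$

For every $j\in\mathcal J_t$, time $t$ is marked in $\sigma_j$. Thus $\theta\le r_t\le1$. By Hölder's inequality,
$$f\big((1-\tau)\theta+\tau\big)\le f(\theta)^{1-\tau}\lambda^\tau\qquad(0\le\tau<1).$$
Since $f(\theta)=\bar\beta\lambda^\theta$, we conclude that
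$$\mathbb E\Big(\prod_jw_j^{1/n}\Big)\le(T+1)^{n^2}\max\{\lambda,\bar\beta\lambda^\theta\}^T.$$
Hence (6) holds for large $T$.

*(Equality cases:)* For an erasure channel, the erasure symbol alone contributes $\beta$ to each sum defining $\underline\beta$, and two different inputs give $\bar\beta=\beta$.

For the flip channel, each sum defining $\underline\beta$ has the form
$$\eta^r(1-\eta)^{1-r}+\eta^{1-r}(1-\eta)^r\ge2\sqrt{\eta(1-\eta)}.$$
Equality holds at $r=1/2$, which equals $\theta$ when $k=m$.

For $k=m=1$, the definitions of $\underline\beta$ and $\bar\beta$ are identical. $\blacksquare$
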